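# Superpolynomial Convergence of an Extrapolated Sparse Grid Method in Stochastic Two-Stage Linear Optimization with Analytic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The recourse function of a stochastic two-stage linear program has kinks. In dimension $d$, no formula in its values at $K$ fixed scenarios can guarantee an error below order $K^{-1-1/d}$. We show that this limit disappears if the second stage problems are not solved to optimality. Suppose that the random vector has an analytic density on a cube, that all second stage data depend analytically on it, and that the second stage has full row rank and is strictly primal and dual feasible. We apply a standard sparse grid to the cost on the central path, and extrapolate to barrier parameter zero by a universal nonlinear rule. The error of the objective function, uniformly over first stage decisions, and of the optimal value is $O(\exp(-K^\theta))$, where $\theta>0$ depends on the problem. At each fixed decision a linear rule attains $\exp(-K^{1/d-o(1)})$, and the exponent $1/d$ is optimal for linear rules. For nondegenerate normal right-hand sides, complete fixed recourse and fixed costs with a strictly feasible dual, a linear rule attains $\exp(-K^{1/(2d)-o(1)})$ uniformly. All rates are asymptotic for a fixed problem.

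**Keywords:** Stochastic Optimization, Sparse Grid, Central Path, Extrapolation, Subanalytic Functions

## 1. Introduction

A stochastic two-stage linear program describes a decision that is taken under uncertainty and corrected afterwards. A utility, for example, orders generating capacity before it knows the demand, the fuel prices and the efficiency of its plants. It dispatches the plants once these are known. Further applications are in [1]. We allow every part of the second stage to be random:

$$
\begin{gathered}
z^*=\min_{x\in X} z(x),\qquad z(x)=c^Tx+R(x),\qquad R(x)=\int_\Xi\rho(x,\xi)\,P(\mathrm d\xi),\\
\rho(x,\xi)=\min\{s(\xi)^Ty:\ Q(\xi)y=h(\xi)+T(\xi)x,\ y\ge0\}.
\end{gathered}\tag{1}
$$

Here $X\subset\mathbb R^p$, $\Xi\subset\mathbb R^d$ and $Q(\xi)\in\mathbb R^{m\times n}$. The integral is usually replaced by a weighted sum over scenarios,

$$
R(x)\approx\sum_{k=1}^K w^k\rho(x,\xi^k).\tag{2}
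$$

Monte Carlo sampling gives errors of order $K^{-1/2}$ [2]. Quasi-Monte Carlo approximations converge under mild assumptions [3]. Heitsch, Leövey and Römisch [4] obtain nearly first order for the low-order ANOVA terms of $\rho$, under a geometric condition.

Sparse grids were introduced by Smolyak [5] and applied to stochastic programs by Chen, Mehrotra and Papp [6]. For $l\ge0$, let $U_l$ be a quadrature rule on $[0,1]$ with nonnegative weights and between $2^l$ and $2^{l+1}$ nodes, exact for polynomials of degree below $2^l$. Gauss–Legendre and Clenshaw–Curtis rules are examples. With $U_{-1}=0$, the sparse grid of level $L$ is

$$
A_L=\sum_{l_1+\dots+l_d\le L}(U_{l_1}-U_{l_1-1})\otimes\dots\otimes(U_{l_d}-U_{l_d-1}).\tag{3}
$$

Its tensor grids contain $K$ points in total, where $2^L\le K\le C2^L(L+1)^{d-1}$. Throughout, $C$ and $\beta$ denote positive constants that may depend on the problem and change from line to line.

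The classical error bounds for (3) need mixed derivatives [7], which $\rho$ lacks. Chen [8] proposed to mollify $\rho$ with the logarithmic barrier of interior point methods, let the barrier parameter $\mu$ tend to zero, and deduce first order convergence of (2). The mollifier is our starting point, but that limit cannot be taken. Theorem 2.2 of [8] passes from almost everywhere convergence of derivatives to convergence of their $\mathcal L_2$ norms. For $|\xi_1-\xi_2|$, the mixed derivative of the mollifier has norm of order $\mu^{-1/2}$.

In fact the bound in Theorem 3.1 of [8] fails for $d\ge4$, by the standard argument for convex functions [9]. The Euclidean norm agrees at all nodes with the maximum of its tangent planes at the nonzero nodes. Both functions are uniform limits of recourse functions whose dual solutions lie in the unit ball, so the bound would apply to both with the same constant. Their integrals differ by at least $\beta K^{-2/(d-1)}$.

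No choice of scenarios gives high order, even with a problem-dependent constant. For example, take the uniform distribution on $[0,1]^d$ and

$$
\rho(x,\xi)=\max\{x_0,\|\xi-x'\|_\infty\},\qquad x=(x_0,x')\in[0,1]^{d+1}.
$$

Given $K$ scenarios, some subcube with center $x'$ and half-side $a\ge K^{-1/d}/4$ has none in its interior. The decisions $(0,x')$ and $(a,x')$ then have the same recourse values at all scenarios, while their expectations differ by $2^da^{d+1}/(d+1)$. Every formula in these values therefore errs by at least $\beta K^{-1-1/d}$ at some decision.

We keep the sparse grid, and use the barrier in the algorithm instead of only in the proof. We average the cost on the central path for several positive values of $\mu$, and extrapolate the averages to $\mu=0$. The example above satisfies our assumptions A1–A4 of Section 2 (analytic data and density on a cube, full rank, strict feasibility). Under these assumptions we prove:

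1) The objective function converges uniformly on $X$ with error $\exp(-K^\theta)$, for some $\theta>0$ depending on the problem. So does the optimal value. The method needs at most $2K^{3/2}$ central points per decision.

2) At each fixed decision, a linear extrapolation has error $\exp(-K^{1/d-o(1)})$. The exponent $1/d$ cannot be improved by linear rules, even on problems without kinks.

Neither extrapolation needs to know where the kinks are or how they meet.

Other remedies for kinks use more structure. Preintegration [10] removes a kink by integrating exactly in a suitable variable. When the pieces of $\rho$ are polyhedra, they can be enumerated and integrated one at a time. In this way Buchheim [11] obtains running time logarithmic in the inverse accuracy for fixed $d$ and $m$. With a random recourse matrix the pieces are curved, and they move with $x$. The closest idea we know is that of Lairez, Mezzarobba and Safey El Din [12]. They compute the volume of a single semialgebraic set by deforming it and solving a differential equation derived from its description. Our extrapolation uses numerical values only, and Theorem 3.1 is uniform in a parameter.

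Several ingredients are classical. Extrapolation along a barrier trajectory goes back to Fiacco and McCormick [13], and barrier recourse functions appear in Zhao's decomposition method [14]. Lyness [15] extrapolates expansions with logarithms in singular quadrature. Holomorphic continuation of subanalytic families to long annuli is central to the work of Binyamini and Novikov [16], and chains of discs of logarithmic length to that of Friedland and Yomdin [17].

Section 2 studies the mollifier and shows that its expectation has only boundedly many exceptional scales. Section 3 defines the extrapolations and proves the convergence rates. Section 4 concludes, and Appendix A treats normal distributions.

## 2. Mollifier Function

We assume the following about (1).

A1: $X$ is a nonempty polytope, $\Xi=[0,1]^d$, and $P$ has a density $\phi$ on $\Xi$.

A2: $\phi,Q,s,h,T$ are restrictions of functions that are real analytic near $\Xi$.

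A3: $\operatorname{rank}Q(\xi)=m$ for all $\xi\in\Xi$.

A4: For every $(x,\xi)\in X\times\Xi$, the second stage has a feasible $y>0$, and some $u$ satisfies $Q(\xi)^Tu<s(\xi)$.

Assumptions A3 and A4 are the usual conditions for a central path to exist. Optimal solutions may be degenerate and need not be unique.

Write $b=h+Tx$, and let $\circ$ denote the componentwise product. For $\mu>0$, the barrier problem $\min\{s^Ty-\mu\sum_j\log y_j: Qy=b\}$ has the optimality conditions

$$
Qy=b,\qquad Q^Tu+v=s,\qquad y\circ v=\mu\mathbf 1,\qquad y,v>0.\tag{4}
$$

They have a unique solution $(y_\mu,u_\mu,v_\mu)$, which is continuous in $(x,\xi,\mu)$ [18]. Our mollifier is the cost of this central point, without the barrier term:

$$
g_\mu(x,\xi)=s^Ty_\mu,\qquad G(x,\mu)=\int_\Xi g_\mu(x,\xi)\,P(\mathrm d\xi).
$$

The duality gap is $n\mu$, so

$$
0\le g_\mu-\rho\le n\mu,\qquad 0\le G(x,\mu)-R(x)\le n\mu.\tag{5}
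$$

In particular $\rho$ is bounded. We put

$$
\kappa=50\sqrt n,\qquad \mu(t)=e^{-t/\kappa},\qquad G_x(t)=G(x,\mu(t)).
$$

**Proposition 2.1.** *For each $x\in X$, the function $G_x$ extends holomorphically to the strip $|\operatorname{Im}t|<9$, and there $|G_x(t)-R(x)|\le2n\,\mu(\operatorname{Re}t)$.*

*Proof.* Fix $\xi$ and a real $t_0$. Let $(y,u,v)$ solve (4) for $\mu=\mu(t_0)$, and put $Y=\operatorname{diag}(y)$. For $\omega\in\mathbb C^n$, let $\omega'$ be its orthogonal projection on $\ker QY$, and let $\omega''=\omega-\omega'$. The vectors $y\circ(\mathbf 1+\omega')$ and $v\circ(\mathbf 1+\omega'')$ satisfy the linear equations in (4), for a suitable $u$. Their product is $\mu(t)\mathbf 1$ exactly when

$$
\omega=(\mu(t)/\mu-1)\mathbf 1-\omega'\circ\omega''.
$$

For $|t-t_0|<9$, the first term has Euclidean norm at most $1/5$. On the ball $|\omega|\le1/4$, the second has norm at most $1/32$ and Lipschitz constant at most $1/2$. Iteration therefore converges to a fixed point that is holomorphic in $t$ and measurable in $\xi$. For real $t$ it gives the central point.

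The cost changes by $\mu\sum_j\omega'_j$, which has modulus at most $\mu\sqrt n/4$. The extensions from different $t_0$ agree by the identity theorem. Take $t_0=\operatorname{Re}t$, use (5), and integrate over $\xi$. □

**Proposition 2.2.** *There are constants $\beta,\lambda,C$ such that, for $x\in X$ and $0<\mu\le1$, the function $\phi\,g_\mu(x,\cdot)$ extends holomorphically to the complex $\beta\mu^\lambda$-neighborhood of $\Xi$ and is bounded there by $C$.*

*Proof.* The identity $(y_\mu-y_1)^T(v_\mu-v_1)=0$ gives

$$
v_1^Ty_\mu+y_1^Tv_\mu=n(1+\mu).
$$

By compactness, the components of $y_1$ and $v_1$ are bounded away from zero. Hence those of $y_\mu$ and $v_\mu$ lie in $[\mu/C,C]$, and $u_\mu$ is bounded by A3.

Write the equations in (4) as $F(w,\xi)=0$ with $w=(y,u,v)$. At a central point $(w_0,\xi_0)$,

$$
|\det F_w|=\Big(\prod_jv_j\Big)\det\big(Q\operatorname{diag}(y_j/v_j)Q^T\big)\ge\beta\mu^{n+m}.
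$$

Thus $\|F_w^{-1}\|\le\Gamma:=C\mu^{-n-m}$. The first two derivatives of $F$ are bounded in a complex neighborhood of fixed size. So there are small constants $\beta_1,\beta_2$ such that

$$
w\mapsto w-F_w(w_0,\xi_0)^{-1}F(w,\xi)
$$

is a contraction of the ball $|w-w_0|\le\beta_1/\Gamma$ whenever $|\xi-\xi_0|<\beta_2/\Gamma^2$. Its fixed point is bounded and holomorphic in $\xi$. For $\xi\in\Xi$ it is real with $y,v>0$, so it is the central point. The local extensions agree on overlaps because $\Xi$ is convex with nonempty interior. □

These two propositions alone give a very unstable continuation to $t=\infty$, because the strip is thin. Averaging over $\xi$ provides much more. For the recourse function $|\xi-x|$, with $\xi$ uniform on $[0,1]$, we have

$$
G(x,\mu)=\mu+\int_0^1\sqrt{(\xi-x)^2+\mu^2}\,\mathrm d\xi.
$$

Its nonzero singularities lie on the circles $|\mu|=x$ and $|\mu|=1-x$. Away from these two scales, $G_x$ continues to entire vertical strips. The exceptional scales move with $x$, but their number does not grow. We now prove this in general.

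"Subanalytic" will mean globally subanalytic, that is, first-order definable from polynomials and from restrictions to cubes of functions analytic near those cubes. We use four known results.

**F1** (integration [19], [20]). If $f(\zeta,\xi)$ is subanalytic and integrable in $\xi$ for every $\zeta$, then $\int f(\zeta,\xi)\,\mathrm d\xi$ is a polynomial in finitely many subanalytic functions of $\zeta$ and logarithms of positive subanalytic functions of $\zeta$.

**F2** (preparation [21]; see also [20, Section 2]). Given finitely many subanalytic functions of $(x,\mu)$, their common domain has a finite subanalytic partition into graphs and bands $\{\alpha_1(x)<\mu<\alpha_2(x)\}$. Each band has a subanalytic center $\zeta(x)$, whose graph avoids the band, such that each given function has the form

$$
f=a(x)\,|\mu-\zeta(x)|^{r}\,V(\psi),\qquad \psi_i=a_i(x)\,|\mu-\zeta(x)|^{r_i}.
$$

Here $a,a_i$ are subanalytic and $r,r_i$ are rational. The map $\psi$ has finitely many components and is bounded, and $V$ is analytic and positive near the closure of its image.

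**F3** (uniform finiteness [22]). In a family of sets that is first-order definable from subanalytic functions and the real exponential function, the finite members have bounded cardinality.

**F4** (Cartwright's theorem [23, Chapter 2]). If $\sum_ja_jw^j$ is holomorphic in the unit disc and takes no value at more than $k$ points, then its modulus on $|w|\le1/2$ is at most $C(k)\max_{j\le k}|a_j|$.

**Theorem 2.1.** *There is an integer $B$ with the following property. For each $x\in X$ there is a set $S_x\subset\mathbb R$ of at most $B$ points, including $0$, such that $G_x$ extends holomorphically from each component $W$ of*

$$
\{t>0:\operatorname{dist}(t,S_x)>B\}
$$

*to $W+i\mathbb R$. The extension satisfies $|G_x(t)|\le B(1+|\operatorname{Im}t|)^B$.*

*Proof.* Rescaling only changes $B$, so we work with $\sigma=t/\kappa$ and $\mu=e^{-\sigma}$. By (4), $\phi g_\mu$ is subanalytic in $(x,\mu,\xi)$. By F1, on $X\times(0,1)$ the function $G$ is a polynomial, of degree $k_0$ say, in subanalytic functions $f$ and their logarithms. Apply F2 to these functions.

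Let $S_x$ consist of $0$ and the numbers $-\log\alpha$, where $\alpha$ runs through the nonzero band endpoints and the nonzero values $|\zeta(x)|$ over $x$. Its cardinality is bounded independently of $x$.

*Continuation.* Let $A$ be a large constant, and let $W$ be a component of $\{\sigma>0:\operatorname{dist}(\sigma,S_x)>A\}$. The interval $W+[-A,A]$ corresponds to part of a single band. On $W$, either $|\zeta|<e^{-A}\mu$ throughout or $\mu<e^{-A}|\zeta|$ throughout. Accordingly, $\Lambda(\sigma)=\log|e^{-\sigma}-\zeta|$ extends to $W+i\mathbb R$ as

$$
-\sigma+\log(1-\zeta e^{\sigma})\qquad\text{or}\qquad\log|\zeta|+\log(1-e^{-\sigma}/\zeta).
$$

This extends each $\psi_i=a_ie^{r_i\Lambda}$. If $r_i=0$, it is constant in $\sigma$.

In the first case, $\operatorname{Re}\Lambda=-\operatorname{Re}\sigma+O(1)$ on $W+[-A/2,A/2]+i\mathbb R$. For $r_i\ne0$, compare $\psi_i(\sigma)$ with its bounded value at the real point $\operatorname{Re}\sigma-\operatorname{sgn}(r_i)A/2$. This gives $|\psi_i(\sigma)|\le Ce^{-|r_i|A/2}$ on $W+i\mathbb R$. In the second case, $|\Lambda(\sigma)-\Lambda(\operatorname{Re}\sigma)|\le Ce^{-A}$.

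In both cases, $\psi(\sigma)-\psi(\operatorname{Re}\sigma)\to0$ as $A\to\infty$, uniformly in $x$ and $\sigma$. Fix $A$ so large that $\psi(\sigma)$ stays in a compact subset of a complex neighborhood on which $V$ is holomorphic with positive real part. Then

$$
f=ae^{r\Lambda}V(\psi)\qquad\text{and, for }f>0,\qquad\log f=\log a+r\Lambda+\log V(\psi)
$$

extend to $W+i\mathbb R$. Hence so does $G$. Call the extension $\mathcal G$.

*Reduction to bounded height.* Let $q$ be a common denominator of all the exponents. Adding $2\pi iq$ to $\sigma$ leaves each $f$ unchanged and adds a constant to each $\log f$. Therefore $k\mapsto\mathcal G(\sigma+2\pi iqk)$ is a polynomial of degree at most $k_0$ on the integers. By Lagrange interpolation, it suffices to bound $\mathcal G$ for $0\le\operatorname{Im}\sigma\le H_0:=2\pi q(k_0+1)$.

*Uniform bound.* The individual terms of $\mathcal G$ may be unbounded in $x$, so we bound their sum as a whole. For real $\sigma_0>0$ with $\operatorname{dist}(\sigma_0,S_x)>A+3H_0$, put

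$$
\Phi(w)=\mathcal G(\sigma_0+2H_0w),\qquad|w|<1.
$$

The formulas above involve subanalytic functions, the real exponential and logarithm, and sines and cosines on bounded intervals. So the real and imaginary parts of $\Phi(w)$ are definable in $(x,\sigma_0,w)$ in the sense of F3.

Each $\Phi$ is holomorphic on a larger disc. If it is nonconstant, it takes each value at finitely many points of the unit disc. By F3 this number is at most some $k_1$, independent of $x$, $\sigma_0$ and the value. Proposition 2.1 and Cauchy's estimates bound the first $k_1+1$ Taylor coefficients of $\Phi$ uniformly. Now F4 bounds $\Phi$ uniformly on $|w|\le1/2$. Constant $\Phi$ are bounded by Proposition 2.1. Taking $B$ large completes the proof. □

## 3. Superpolynomial Convergence Rate

We begin with the quadrature error at a positive barrier parameter.

**Lemma 3.1.** *If $f$ is holomorphic and bounded by $1$ within distance $\eta\le1$ of $\Xi$, then*

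$$
\Big|\int_\Xi f-A_Lf\Big|\le C\eta^{-2}\exp(-\beta\eta2^{L/d}),
$$

*where $C$ and $\beta$ depend only on $d$.*

*Proof.* In one variable, Bernstein's approximation theorem [24, Chapter 8] and the positivity of the weights give $|(U_l-U_{l-1})f|\le C\eta^{-1}e^{-\beta\eta2^l}$. In each tensor term omitted from (3), apply this in a coordinate with the largest level $j$, which exceeds $L/d$. The other factors have norm at most $2$. At most $(j+1)^d$ terms have largest level $j$, and summing over $j>L/d$ proves the bound. □

We now define the method. Put

$$
N=\lceil2^{L/(2d)}\rceil,\qquad\delta=e^{-N},\qquad M=\exp(N^{1/4}),\qquad J=\lfloor(\log N)/24\rfloor.
$$

Let $t_1,\dots,t_N$ be the Chebyshev points of $[0,1]$. Given $x$, compute

$$
\hat G_i=A_L\big(\phi\,g_{\mu(t_i)}(x,\cdot)\big),\qquad i=1,\dots,N.
$$

All these barrier parameters lie in $[e^{-1/\kappa},1]$. By Proposition 2.2 and Lemma 3.1, for large $L$ and all $x\in X$,

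$$
|\hat G_i-G_x(t_i)|\le\delta/2.\tag{6}
$$

The exceptional scales are unknown, so the extrapolation searches for them. A *mesh of length $H$*, where $H$ is a power of two, is a partition of $[0,H]$ into at most $J$ dyadic intervals of integer length, the first being $[0,1]$. A mesh is determined by its binary tree, so there are at most $4^J\le N$ meshes. To an interval $I$ with midpoint $m_I$ attach a polynomial

$$
p_I(t)=\sum_{l<N}a_{I,l}\Big(\frac{t-m_I}{|I|}\Big)^l.
$$

Each mesh defines a system of linear inequalities in the real unknowns $a_{I,l}$ and one more unknown $a_\infty$:

(i) $|a_{I,l}|\le M8^{-l}$ for all $I$ and $l$;

(ii) $|p_{[0,1]}(t_i)-\hat G_i|\le\delta$ for all $i$;

(iii) if $I$ and $I'$ meet at $\tau$, and $\ell=\min(|I|,|I'|)$, then $|p_I-p_{I'}|\le\delta$ at the $N$ Chebyshev points of $[\tau-\ell,\tau]$;

(iv) $|p_I(\tau)-a_\infty|\le n\mu(\tau)+\delta$ at the right endpoint $\tau$ of each $I$.

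Among the meshes with a feasible system, take a longest one. Take any solution, and set $\hat R_L(x)=a_\infty$. If no system is feasible, set $\hat R_L(x)=0$. This step uses only $n$, $N$ and the numbers $\hat G_i$.

**Lemma 3.2.** *Let $f$ be a polynomial with $|f|\le1$ on the disc $|t-\tau|\le2\ell$, and $|f|\le\epsilon$ on $[\tau-\ell/2,\tau]$. Then $|f|\le\epsilon^{1/7}$ on $[\tau-\ell,\tau+\ell]$.*

*Proof.* We may take $\tau=0$, $\ell=1$ and $\epsilon\le1$. Let $\Theta(t)$ be the average of

$$
\log\frac{|4-t\zeta|}{2|t-\zeta|}
$$

over $\zeta\in[-1/2,0]$ with the arcsine distribution. It is harmonic in the disc off this segment and vanishes on $|t|=2$. The segment has capacity $1/8$, so $\Theta\le\log16$ on it. Also $\Theta\ge\log(3/2)$ on $[-1,1]$. The maximum principle gives $\log|f|\le\Theta\log\epsilon/\log16$, and $\log(3/2)/\log16>1/7$. □

**Lemma 3.3.** *Consider two solutions of* (i)–(iv) *for the same data, on meshes of lengths $H\le H'$. Their values $a_\infty$ and $a'_\infty$ satisfy*

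$$
|a_\infty-a'_\infty|\le2n\mu(H)+2\delta+16Me^{-\sqrt N/2}.
$$

*Proof.* The interval $[0,H]$ is a union of intervals of the second mesh. Let $I_1,\dots,I_\nu$, from left to right, be the common refinement of the two meshes on $[0,H]$. Then $\nu\le2J$.

Let $E_k$ be the difference of the two polynomials whose intervals contain $I_k$, divided by $4M$. By (i), $|E_k|\le1$ on the disc of radius $4|I_k|$ about the midpoint of $I_k$. Put $\epsilon_k=\max_{I_k}|E_k|$ and $\eta=e^{-N/2}$. The Lebesgue constant of $N$ Chebyshev points is at most $N$, and $N\delta\le\eta$. So (ii) gives $\epsilon_1\le\eta$.

Let $I_k$ and $I_{k+1}$ meet at $\tau$, and write

$$
\ell_k=\min(|I_k|,|I_{k+1}|)=2^{-j_k}|I_{k+1}|.
$$

Each solution either keeps its polynomial at $\tau$ or satisfies (iii) on a segment containing $[\tau-\ell_k,\tau]$. Hence $|E_{k+1}|\le\epsilon_k+\eta$ on that interval. Apply Lemma 3.2 successively with $\ell=\ell_k,2\ell_k,\dots,|I_{k+1}|$. We obtain

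$$
\epsilon_{k+1}\le(\epsilon_k+\eta)^{7^{-1-j_k}}.
$$

By induction, $\epsilon_k+\eta\le4\eta^{7^{-s_k}}$, where $s_k=\sum_{i<k}(1+j_i)$.

The binary tree of the refinement has $2\nu-2$ edges. Passing from $I_k$ to $I_{k+1}$ climbs at least $j_k$ edges, and no edge is climbed twice. Thus $s_\nu\le3\nu\le6J$. Since $7^{6J}\le\sqrt N$, we get $\epsilon_\nu\le4e^{-\sqrt N/2}$. Finally, apply (iv) to both solutions at $\tau=H$. □

**Theorem 3.1.** *Under* A1–A4 *there is $\theta>0$, depending on the problem, such that for all sufficiently large $L$,*

$$
\sup_{x\in X}|\hat R_L(x)-R(x)|\le\varepsilon_L:=\exp(-K^\theta).
$$

*In particular, the error is $O(K^{-r})$ for every $r$.*

*Proof.* Take $B$ from Theorem 2.1, and put

$$
B'=B(B+17),\qquad H=2^{\lfloor(J-1)/B'\rfloor}.
$$

Fix $x$. Starting from $[0,H]$, bisect every interval $I$ that has $|I|>1$ and $\operatorname{dist}(m_I,S_x)\le8|I|+B$. At most $B'$ intervals of each length are bisected. The result has at most $1+B'\log_2H\le J$ intervals. Its first interval is $[0,1]$ because $0\in S_x$, so it is a mesh.

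For each of its intervals, $G_x$ is holomorphic on the closed disc $|t-m_I|\le8|I|$. This follows from Proposition 2.1 if $|I|=1$, and from Theorem 2.1 otherwise. On these discs,

$$
|G_x|\le C(1+8H)^B\le M
$$

for large $L$, since $H\le N$.

Let $p_I$ be the Taylor polynomial of $G_x$ at $m_I$ of degree $N-1$, and put $a_\infty=R(x)$. Cauchy's estimates give (i). For $|t-m_I|\le\frac32|I|$ and large $L$, they also give

$$
|p_I(t)-G_x(t)|\le2M(3/16)^N\le\delta/2.
$$

Together with (5) and (6), this proves (ii)–(iv).

The method therefore selects a mesh of length at least $H$, and Lemma 3.3 yields

$$
|\hat R_L(x)-R(x)|\le2ne^{-H/\kappa}+2e^{-N}+16\exp(N^{1/4}-\sqrt N/2).
$$

Both $H$ and $N$ grow at least as a positive power of $K$. No constant or threshold depends on $x$. □

The proof uses the data only through (6). Since the absolute weights of $A_L$ sum to $O(L^d)$, it suffices to compute the central costs to $O(N)$ digits.

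Let $\tilde z_L(x)=c^Tx+\hat R_L(x)$. This function need not be convex, but it can be used to minimize the convex function $z$.

**Theorem 3.2.** *Under* A1–A4, *for all sufficiently large $L$:*

1) $|\inf_X\tilde z_L-z^*|\le\varepsilon_L$.

2) *If $\tilde x_L\in X$ and $\tilde z_L(\tilde x_L)\le\inf_X\tilde z_L+\varepsilon_L$, then $z(\tilde x_L)-z^*\le3\varepsilon_L$. Every cluster point of such a sequence is optimal.*

3) *For $k\ge1$, at most $(2k+1)^p$ evaluations of $\tilde z_L$ produce a point $x\in X$ with*

$$
z(x)-z^*\le Ck^p\big(\varepsilon_L+(2/3)^k\big).
$$

*Proof.* Limits of $u_\mu$ are dual optimal and uniformly bounded, so $z$ is Lipschitz. Statements 1) and 2) follow from this and Theorem 3.1.

For 3), use nested ternary search in the coordinates of $x$, with $k$ steps in each. The partial minima of $z$ over slices of the polytope $X$ are convex and Lipschitz. If values are known within $\epsilon$, a ternary step raises the minimum over the retained interval by at most $2\epsilon$, by convexity. Each level of nesting therefore turns an error $\epsilon$ into at most $(2k+2)\epsilon+C(2/3)^k$. □

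Thus, for each fixed problem, an $\varepsilon$-optimal decision can be obtained from $(\log1/\varepsilon)^{O(1)}$ central costs.

At a fixed decision the search over meshes is unnecessary. For positive integers $r$ and $\nu$, define Richardson weights $\gamma_i$ by

$$
\sum_{i=0}^{r\nu}\gamma_i\zeta^i=\prod_{j=1}^r\Big(\frac{\zeta-e^{-j/r}}{1-e^{-j/r}}\Big)^\nu.\tag{7}
$$

They sum to $1$, and $\sum_i\gamma_ie^{-ij/r}i^l=0$ for $1\le j\le r$ and $0\le l<\nu$. Since $1-e^{-j/r}\ge j/(2r)$,

$$
\sum_i|\gamma_i|\le(4^rr^r/r!)^\nu\le e^{3r\nu}.\tag{8}
$$

**Theorem 3.3.** *Assume* A1–A4. *Let $\nu$ be the largest integer with $\nu\cdot\nu!\le\sqrt L$, and put*

$$
r=\lceil2^{L/d-L^{2/3}}\rceil,\qquad\mu_i=\exp\big(-\nu!\,(16\nu+i/r)\big).
$$

*For each fixed $x\in X$,*

$$
\Big|R(x)-\sum_i\gamma_iA_L\big(\phi\,g_{\mu_i}(x,\cdot)\big)\Big|\le C(x)e^{-r}=\exp\big(-K^{1/d-o(1)}\big).
$$

*Conversely, fix any sequence of linear formulas in the central costs at $K\to\infty$ prescribed points of $\Xi$. Then some problem satisfying* A1–A4 *has error at least $\exp(-CK^{1/d})$ infinitely often.*

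*Proof.* In the first part, constants may depend on $x$. A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. By F1 and (5), there are $q$, $k$ and $\mu_*>0$ such that, for $0<\mu\le\mu_*$,

$$
G(x,\mu)=R(x)+\sum_{j\ge1}\sum_{l\le k}a_{jl}\,\mu^{j/q}\log^l\mu,\qquad\sum_{j,l}|a_{jl}|\mu_*^{j/q}<\infty.
$$

For large $L$, $q$ divides $\nu!$, $k<\nu$, and all $\mu_i\le\mu_*^2$. The weights then annihilate the terms with $j\nu!/q\le r$. Every other term satisfies

$$
\mu_i^{j/q}|\log\mu_i|^l\le C\mu_*^{j/q}\mu_i^{j/(4q)}\le C\mu_*^{j/q}e^{-4r\nu}.
$$

By (8), $|R(x)-\sum_i\gamma_iG(x,\mu_i)|\le Ce^{-r\nu}$.

All $\mu_i$ are at least $e^{-17\sqrt L}$. By Proposition 2.2 and Lemma 3.1, each quadrature error is at most $\exp(-2^{L/d-C\sqrt L})$ for large $L$. After multiplication by $e^{3r\nu}$, this is still below $e^{-r}$.

For the converse, take the uniform distribution and the second stage $\min\{y:y=f(\xi),\,y\ge0\}$ with $f>0$. Then $g_\mu=f$, so each formula is a quadrature rule for $f$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on the polydisc of radius $2$ that are real at real points.

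By counting dimensions, some real polynomial $F$ of degree at most $K^{1/d}$ in each variable vanishes at all nodes and has $\int_\Xi F^2=1$. Its Legendre expansion gives $\|F^2\|_{\mathcal H}\le\exp(C_1K^{1/d})$. So the error functional has norm at least $\exp(-C_1K^{1/d})$. By the uniform boundedness principle, some $f\in\mathcal H$ has errors that are not $O(\exp(-2C_1K^{1/d}))$. Write $f$ as a difference of two members of $\mathcal H$ that are positive on $\Xi$. One of them has the same property. □

## 4. Conclusions

The kinks of the recourse function limit every scenario approximation to algebraic order. They do not limit methods that use the central path at the same scenarios. For analytic data on a cube, with full rank and strict feasibility, an extrapolated sparse grid approximates the objective function and the optimal value faster than any power of $K$. The reason is that the expected central cost has only boundedly many exceptional scales, uniformly in the first stage decision.

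These are asymptotic results, and we make no claim about practical grid sizes. The constants are not controlled in the dimension or the problem size, and high-precision arithmetic is needed. The sparse grid enters only through its accuracy on analytic integrands, so a tensor grid would also work. We do not know whether $\theta$ in Theorem 3.1 can be made to depend on $d$ alone.

## 5. References

[1] J. R. Birge and F. Louveaux, "Introduction to Stochastic Programming," Springer, New York, 1997.

[2] A. Shapiro, D. Dentcheva and A. Ruszczyński, "Lectures on Stochastic Programming," SIAM, Philadelphia, 2009.

[3] T. Pennanen and M. Koivu, "Epi-Convergent Discretizations of Stochastic Programs via Integration Quadratures," *Numerische Mathematik*, Vol. 100, 2005, pp. 141-163.

[4] H. Heitsch, H. Leövey and W. Römisch, "Are Quasi-Monte Carlo Algorithms Efficient for Two-Stage Stochastic Programs?" *Computational Optimization and Applications*, Vol. 65, 2016, pp. 567-603.

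[5] S. A. Smolyak, "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady*, Vol. 4, 1963, pp. 240-243.

[6] M. Chen, S. Mehrotra and D. Papp, "Scenario Generation for Stochastic Optimization Problems via the Sparse Grid Method," *Computational Optimization and Applications*, Vol. 62, 2015, pp. 669-692.

[7] G. W. Wasilkowski and H. Woźniakowski, "Explicit Cost Bounds of Algorithms for Multivariate Tensor Product Problems," *Journal of Complexity*, Vol. 11, 1995, pp. 1-56.

[8] S. Chen, "First Order Convergence Analysis for Sparse Grid Method in Stochastic Two-Stage Linear Optimization Problem," *American Journal of Computational Mathematics*, Vol. 1, 2011, pp. 294-302.

[9] C. Katscher, E. Novak and K. Petras, "Quadrature Formulas for Multivariate Convex Functions," *Journal of Complexity*, Vol. 12, 1996, pp. 5-16.

[10] A. Griewank, F. Y. Kuo, H. Leövey and I. H. Sloan, "High Dimensional Integration of Kinks and Jumps: Smoothing by Preintegration," arXiv:1712.00920, 2017.

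[11] C. Buchheim, "On the Complexity of Two-Stage Stochastic Linear Optimization with Small Second Stage," arXiv:2605.25028, 2026.

[12] P. Lairez, M. Mezzarobba and M. Safey El Din, "Computing the Volume of Compact Semi-Algebraic Sets," *Proceedings of ISSAC*, 2019.

[13] A. V. Fiacco and G. P. McCormick, "Nonlinear Programming: Sequential Unconstrained Minimization Techniques," Wiley, New York, 1968.

[14] G. Zhao, "A Log-Barrier Method with Benders Decomposition for Solving Two-Stage Stochastic Linear Programs," *Mathematical Programming*, Vol. 90, 2001, pp. 507-536.

[15] J. N. Lyness, "An Error Functional Expansion for N-Dimensional Quadrature with an Integrand Function Singular at a Point," *Mathematics of Computation*, Vol. 30, 1976, pp. 1-23.

[16] G. Binyamini and D. Novikov, "Complex Cellular Structures," *Annals of Mathematics*, Vol. 190, 2019, pp. 145-248.

[17] O. Friedland and Y. Yomdin, "Doubling Coverings of Algebraic Hypersurfaces," *Pure and Applied Functional Analysis*, Vol. 2, 2017.

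[18] S. J. Wright, "Primal-Dual Interior-Point Methods," SIAM, Philadelphia, 1997.

[19] G. Comte, J.-M. Lion and J.-P. Rolin, "Nature Log-Analytique du Volume des Sous-Analytiques," *Illinois Journal of Mathematics*, Vol. 44, 2000, pp. 884-888.

[20] R. Cluckers and D. J. Miller, "Stability under Integration of Sums of Products of Real Globally Subanalytic Functions and Their Logarithms," *Duke Mathematical Journal*, Vol. 156, 2011, pp. 311-348.

[21] J.-M. Lion and J.-P. Rolin, "Théorème de Préparation pour les Fonctions Logarithmico-Exponentielles," *Annales de l'Institut Fourier*, Vol. 47, 1997, pp. 859-884.

[22] L. van den Dries and C. Miller, "On the Real Exponential Field with Restricted Analytic Functions," *Israel Journal of Mathematics*, Vol. 85, 1994, pp. 19-56.

[23] W. K. Hayman, "Multivalent Functions," 2nd Edition, Cambridge University Press, 1994.

[24] L. N. Trefethen, "Approximation Theory and Approximation Practice," SIAM, Philadelphia, 2013.

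[25] K. Hepp, "Proof of the Bogoliubov-Parasiuk Theorem on Renormalization," *Communications in Mathematical Physics*, Vol. 2, 1966, pp. 301-326.

## Appendix A. Normally Distributed Right-Hand Sides

The inverse transformation of a normal distribution is singular on the boundary of the cube, so A2 does not cover it. We treat this case directly, without F1–F4. The smooth density makes the linear rule converge uniformly in $x$.

**Theorem A.1.** *Let $X$ be compact, and let $Q\in\mathbb R^{d\times n}$, $s$, $h$ and $T$ be deterministic. Suppose that $D=\{u:Q^Tu\le s\}$ is bounded and contains a point with $Q^Tu<s$. Let the right-hand side be $b=h+\Sigma\xi+Tx$, where $\Sigma$ is invertible and $\xi$ is standard normal in $\mathbb R^d$.*

*Build $A_L$ from the Gauss–Hermite rules with $2^l$ nodes. In* (7), *take $\nu=d+1$ and $r=\lceil2^{L/(2d)}/L\rceil$, and put $\mu_i=e^{-i/r}$. Then*

$$
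\sup_{x\in X}\Big|R(x)-\sum_i\gamma_iA_Lg_{\mu_i}(x,\cdot)\Big|\le C\exp(-\beta2^{L/(2d)})=\exp\big(-K^{1/(2d)-o(1)}\big).
$$

*The optimal value obeys the same bound.*

*Proof.* Since $D$ is bounded, the columns $q_j$ of $Q$ positively span $\mathbb R^d$. Hence (4) is solvable for every $b$, and $g_\mu=b^Tu_\mu+n\mu$. All constants below are uniform in $x\in X$.

*Step 1: quadrature.* Let $\Lambda=\operatorname{diam}D$. At a central point, $|\operatorname{diag}(v)^{-1}Q^T\Delta|\le1$ implies $u+\Delta\in D$. So the smallest singular value of $QY$ is at least $\mu/\Lambda$. A complex change of $b$ of norm below $\mu/(8\Lambda)$ therefore equals $QY\omega_0$, where $\omega_0$ depends linearly on the change and $|\omega_0|\le1/8$.

In the notation of Proposition 2.1, the vectors $y\circ(\mathbf 1+\omega_0+\omega')$ and $v\circ(\mathbf 1+\omega'')$ solve the perturbed equations when

$$
\omega=-\omega_0-(\omega_0+\omega')\circ\omega''.
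$$

The right side is a contraction of the ball $|\omega|\le1/4$, and $u$ moves by at most $\Lambda/4$. Thus, for $e^{-d-1}\le\mu\le1$, the function $g_\mu$ is holomorphic in a fixed tube about $\mathbb R^d$ and is bounded there by $C(1+|\xi|)$.

Consider a univariate function $f$ with these properties and an even $k$, and put $a=4\sqrt k$. Bernstein's theorem gives a polynomial $F$ of degree at most $k$ with $|f-F|\le Ce^{-\beta\sqrt k}$ on $[-a,a]$. Outside this interval, Chebyshev's growth bound gives $|f-F|\le Ca(2\zeta/a)^k$ at the point $\zeta$.

The $k$-point rule integrates $F$ and $(2\zeta/a)^k$ exactly, and the latter integral is at most $2^{-k}$. So its error on $f$ is at most $Ce^{-\beta\sqrt k}$. Every Gauss–Hermite rule assigns at most $2$ to $1+|\zeta|$. The proof of Lemma 3.1 now gives

$$
|G(x,\mu_i)-A_Lg_{\mu_i}(x,\cdot)|\le C\exp(-\beta2^{L/(2d)}).\tag{9}
$$

*Step 2: change of variables.* Put $v_j(u)=s_j-q_j^Tu$ and $W(u)=\sum_jq_j/v_j(u)$. By (4), $b=\mu W(u_\mu)$, and $W$ is a diffeomorphism from $\operatorname{int}D$ onto $\mathbb R^d$. If $\phi_x$ is the density of $b$, then

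$$
G(x,\mu)=n\mu+\mu^{d+1}\int_Du^TW(u)\,\phi_x(\mu W(u))\det W'(u)\,\mathrm du.
$$

We use sector coordinates of the kind introduced by Hepp [25]. Subdivide $D$ barycentrically. Each simplex has vertices $o_0,\dots,o_d$ in the relative interiors of a complete flag of faces. Parametrize it by

$$
u=o_0+\sum_{i=1}^d\sigma_1\cdots\sigma_i\,(o_i-o_{i-1}),\qquad\sigma\in[0,1]^d,
$$

and put $\tau=\sigma_1\cdots\sigma_d$.

If $i$ is the first index with $v_j(o_i)>0$, then $v_j$ is positive at all later vertices. Hence $v_j(u)$ equals $\sigma_1\cdots\sigma_i$ times a polynomial that is positive on the closed cube. It follows that $V=\tau W$ is analytic near the closed cube. The contribution of the simplex to the integral is

$$
\int_{[0,1]^d}\tau^{-2d}E(\sigma)\,\phi_x\big(\mu V(\sigma)/\tau\big)\frac{\mathrm d\sigma}{\tau},
$$

where $E$ is also analytic near the closed cube. Moreover,

$$
(u-o_d)^TV=\sum_jv_j(o_d)\frac{\tau}{v_j(u)}-n\tau.
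$$

Some $v_j$ vanishes on the facet in the flag, so this expression is bounded below by a positive constant where $\tau=0$. Hence $|V|\ge\beta$ there.

Split each coordinate interval at a small fixed number. In a resulting box with $k$ small coordinates, fix the other coordinates and rescale the small ones to $[0,1]$. Writing $\sigma$ and $\tau$ now for these $k$ coordinates and their product, we are left with

$$
\int_{[0,1]^k}\tau^{-2d}F(\sigma,\mu/\tau)\frac{\mathrm d\sigma}{\tau}.\tag{10}
$$

Here $F(\sigma,\lambda)$ is holomorphic for $|\sigma_i|\le2$ and entire in $\lambda$, with $|F|\le Ce^{C|\lambda|^2}$. If $k\ge1$, then also $|F|\le Ce^{-\beta\lambda^2}$ for real $\lambda$, because $V$ stays close to a real vector of norm at least $\beta$. These bounds are uniform in the fixed coordinates.

*Step 3: expansion.* Consider functions on $(0,\infty)$ of the form

$$
f(\mu)=\sum_{j\ge-2d}\mu^jP_j(\log\mu),
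$$

where the polynomials $P_j$ have degree at most $d$. Let $\|P_j\|$ be the sum of the absolute coefficients. For $\varrho\ge1$ put

$$
\|f\|_\varrho=\sum_j\|P_j\|\varrho^j+\sup_{\mu\ge1}\mu^{2d+1}|f(\mu)|.
$$

For an integer $a\ge-2d$, define $(\mathcal T_af)(\mu)=\int_0^1\sigma^{a-1}f(\mu/\sigma)\,\mathrm d\sigma$. Suppose that the norms of $f$ are finite and all $P_j$ have degree below $d$. We claim that $\mathcal T_a$ raises the maximal degree by at most one, and that

$$
\|\mathcal T_af\|_\varrho\le C(1+\log\varrho)^d\|f\|_\varrho,\tag{11}
$$

with $C$ independent of $a$.

The supremum term does not increase, since $\int_0^1\sigma^{a+2d}\,\mathrm d\sigma\le1$. Next, $(a-\mu\partial_\mu)\mathcal T_af=f$. The equations $(a-j)\tilde P_j-\tilde P_j'=P_j$ have polynomial solutions with $\|\tilde P_j\|\le C\|P_j\|$, because $a-j$ is an integer. The degree rises only when $j=a$, and then by one. Hence

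$$
\mathcal T_af=\sum_j\mu^j\tilde P_j(\log\mu)+\alpha\mu^a
$$

for a constant $\alpha$. Evaluating at $\mu=\varrho$ bounds $|\alpha|\varrho^a$ by the right side of (11). This proves the claim.

For $k\ge1$, expand $F=\sum_\alpha\sigma^\alpha F_\alpha(\lambda)$ over multi-indices $\alpha$. Cauchy's estimates give $\|F_\alpha\|_\varrho\le C2^{-|\alpha|}e^{C\varrho^2}$. By absolute convergence, (10) equals

$$
\sum_\alpha\mathcal T_{\alpha_1-2d}\cdots\mathcal T_{\alpha_k-2d}F_\alpha.
$$

For $k=0$, (10) is already an entire function bounded by $Ce^{C|\mu|^2}$. Apply (11), integrate over the fixed coordinates, and sum over the boxes and simplices. By (5), the terms with nonpositive powers of $\mu$ reduce to $R(x)$. We conclude that

$$
G(x,\mu)=R(x)+\sum_{j\ge1}\mu^jP_j(\log\mu),\qquad\deg P_j\le d,\qquad\sum_j\|P_j\|\varrho^j\le Ce^{C\varrho^2}
$$

for every $\varrho\ge1$.

The weights (7) annihilate the terms with $j\le r$. Taking $\varrho=\sqrt r$ and using (8) bounds the remaining extrapolation error by $C^rr^{-r/2}$. The quadrature error (9) is multiplied by at most $e^{3r(d+1)}$. Since $r=o(2^{L/(2d)})$ and $r\log r\ge\beta2^{L/(2d)}$ for large $L$, both errors satisfy the stated bound. The bound on the optimal value follows from uniformity in $x$. □
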